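# Optimal unions of valuated delta-matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex sets covered by matching forests form the union of two delta-matroids, and Takazawa showed that edge weights turn these delta-matroids into valuated ones. Optimizing over a union of valuated delta-matroids is hard in general, because it contains matroid parity. The known algorithms need a common description of the members, such as explicit lists or matrices over one field.

We prove that a union is as tractable as its members. Consider any number of integer-valued valuated delta-matroids with Takazawa's simultaneous exchange property. Suppose that each one, separately, can be optimized together with a weighted matching. Then their union can be optimized together with a weighted matching by polynomially many calls to these subroutines. The algorithm is deterministic and uses no representation. In particular, weighted matroid parity is solvable in polynomial time for direct sums of matroids represented over different finite fields.

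## 1 Introduction

Let $V$ be a finite set. For $f:2^V\to\mathbf R\cup\{-\infty\}$, write $\operatorname{dom}f=\{S\mid f(S)\ne-\infty\}$. Following Takazawa [16], we call $f$ a *valuated delta-matroid* if $\operatorname{dom}f\neq\emptyset$ and

**(EX)** for all $S,S'\in\operatorname{dom}f$ and $s\in S\triangle S'$, there is $t\in S\triangle S'$ with $f(S\triangle\{s,t\})+f(S'\triangle\{s,t\})\ge f(S)+f(S')$.

If $t$ can always be chosen different from $s$, we call $f$ an *even valuation*. This is the notion of Dress and Wenzel [3], and all sets in $\operatorname{dom}f$ then have the same parity. An *even delta-matroid* is the domain of an even valuation.

The *union* of $f_1,\dots,f_n$ is
$$(f_1\vee\dots\vee f_n)(S)=\max\Big\{\sum_i f_i(X_i)\ \Big|\ (X_1,\dots,X_n)\text{ is a partition of }S\Big\},$$
where empty parts are allowed. The *weighted partition problem* asks for an optimal partition of $V$, or for the answer that none has finite value.

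The *matching problem for $f$* takes a graph $G$ with rational edge weights $w$ and $V\subseteq V(G)$. It asks for the maximum of $f(S)+w(M)$ over all $S\subseteq V$ and all perfect matchings $M$ of $G-S$, together with a maximizer.

### 1.1 Background

Bouchet [1] showed that delta-matroids are closed under union. Takazawa [16] observed that matching forests arise from the union of a matching delta-matroid and the dual of a branching delta-matroid. He proved that the maximum weight $f_{MF}(S)$ of a matching forest with root set $S$ satisfies (EX), and proposed this structure as an explanation of Giles' polynomial algorithm [6].

The exchange property alone cannot give an algorithm. The union of a matroid with functions of domain $\{\emptyset,\{u,v\}\}$ expresses matroid parity, which needs exponentially many evaluations [8, 13]. Valuated matroids behave differently: evaluations suffice for their intersection [14].

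The positive results for parity problems assume a uniform description.

- For matrices over one field, there are the algorithms of Lovász [13], of Geelen, Iwata and Murota [5], and of Koana and Wahlström [10]. Iwata and Kobayashi [7] solved weighted linear matroid parity.
- Kazda, Kolmogorov and Rolínek [9] solved the unweighted problem for even delta-matroids given by lists. They note that their result does not contain the results for matrices.
- Kobayashi [11] gave an oracle algorithm for intersecting certain valuated jump systems with a product of one-dimensional jump systems.

These results do not say whether members that are tractable for unrelated reasons have a tractable union. Matching forests are a basic example of such a union.

### 1.2 Contributions

We answer this question for all valuated delta-matroids in the sense of (EX). A *laminar parity function* on $V$ has the form
$$p(X)=\sum_{A\in\mathcal A}p_A\big(|X\cap A|\bmod 2\big),$$
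where $\mathcal A$ is a laminar family and $p_A:\{0,1\}\to\mathbf Q\cup\{-\infty\}$. Given $p$, a *parity oracle* for $f$ returns a maximizer $X$ of $f+p$ and the value $f(X)$, or reports that $f+p$ is identically $-\infty$.

**Theorem 1.** *Let $f_1,\dots,f_n$ be valuated delta-matroids on $V$, given by parity oracles, whose finite values are integers of absolute value at most $W$. The weighted partition problem can be solved deterministically with a number of oracle calls and arithmetic operations polynomial in $n$ and $|V|$. All numbers have bit length polynomial in $n$, $|V|$ and $\log(W+1)$.*

Two matching problems simulate one call to a parity oracle. This gives a closure theorem.

**Theorem 2.** *For integer-valued valuated delta-matroids $f_1,\dots,f_n$, the matching problem for $f_1\vee\dots\vee f_n$ reduces in deterministic polynomial time to matching problems for the individual $f_i$. So does the weighted partition problem.*

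Here $n$ is part of the input, and direct sums are a special case of unions.

**Corollary 3.** *The weighted partition problem is solvable in polynomial time if each $f_i$ is integer-valued and is one of the following:*

1. *a valuated delta-matroid given by the list of its finite values;*
2. *a linear weight function on the bases of a matroid, given by a matrix over a finite field that may depend on $i$;*
3. *the function $f_{MF}$ of a weighted mixed graph.*

*In particular, a maximum-weight parity base of a direct sum of matroids represented over different finite fields can be found in polynomial time.*

Networks of even valuations also appear in recent work on triangle-free 2-matchings [17], and we claim no priority for the case in which all functions are listed. The contribution here is the reduction to the individual members, which may have exponentially large domains and no representation.

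The algorithm follows the primal-dual scheme of Edmonds [4]. Shrinking closed walks without shortcuts in even delta-matroids is an idea of [9], and lexicographic perturbation was used for matchings in [2]. The main difficulty is that opening one blossom may change the interior of another, because both meet the same $f_i$. We control this by attaching to each blossom a class modulo 2 and proving that these classes are distinct.

Section 2 treats a single blossom. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and Corollary 3.

## 2 Even delta-matroids and forced cycles

### 2.1 Basic facts

Adding a linear function preserves even valuations. So does *twisting*, which replaces $f(S)$ by $f(S\triangle U)$ for a fixed $U$, and so does fixing coordinates if the domain stays nonempty. The maximizers of an even valuation form an even delta-matroid. We use two published results.

**Lemma 4.**

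(a) (Murota [15, Theorem 3.2]) *Let $f$ be a valuated delta-matroid on $V$ and $u\notin V$. Put $\tilde f(S)=f(S\cap V)$ for $S\subseteq V+u$ of even size, and $\tilde f(S)=-\infty$ otherwise. Then $\tilde f$ is an even valuation.*

(b) (Kobayashi, Murota and Tanaka [12]) *Let $g$ and $h$ be even valuations on $U\cup K$ and $K\cup U'$, where $U,K,U'$ are disjoint. Their composition $S\cup S'\mapsto\max_{J\subseteq K}\{g(S\cup J)+h(J\cup S')\}$ is an even valuation on $U\cup U'$, unless it is identically $-\infty$.*

The next facts are standard.

**Lemma 5.**

(a) *Let $g$ be an even valuation and $S\in\operatorname{dom}g$. If $g(S\triangle\{s,t\})\le g(S)$ for all $s\ne t$, then $S$ maximizes $g$.*

(b) *Let $S$ belong to an even delta-matroid $\mathcal M$, and let $a_1,b_1,\dots,a_k,b_k$ be distinct. Suppose that $S\triangle\{a_j,b_j\}\in\mathcal M$ for all $j$, and that $S\triangle\{a_j,s\}\notin\mathcal M$ whenever $s\in\{a_l,b_l\}$ with $l>j$. Then $S\triangle\{a_1,b_1,\dots,a_k,b_k\}\in\mathcal M$.*

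*Proof.* (a) Take a maximizer $S'$ nearest to $S$. If $S'\ne S$, exchange gives a nearer one.

(b) By induction, $S''=S\triangle\{a_2,b_2,\dots,a_k,b_k\}\in\mathcal M$. Exchange $b_1$ between $S\triangle\{a_1,b_1\}$ and $S''$. The hypothesis forces the partner to be $a_1$. □

### 2.2 Forced cycles

Let $\mathcal M_1,\dots,\mathcal M_n$ be even delta-matroids on a set $T$ of *nodes*. A *leg* at $v\in T$ is a pair $(i,v)$, and $i$ is its *index*. For a set $Y$ of legs, put $Y_i=\{v\mid(i,v)\in Y\}$. The number $c_Y(v)$ of its legs at $v$ is the number of times that $Y$ *covers* $v$.

We call $Y$ a *selection* if $Y_i\in\mathcal M_i$ for all $i$. The selections form an even delta-matroid. If two selections differ in exactly two legs, then these legs have the same index, and hence lie at different nodes.

A *forced cycle* on $K=\{v_0,\dots,v_{k-1}\}$, where $k\ge2$, consists of a set $Z$ of $2k$ distinct legs $a_j,b_j$ and of selections $Y^j$. Subscripts of $v,a,b$ are read modulo $k$, and superscripts modulo $2k$. We require the following for all $j$.

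- **(C1)** The leg $a_j$ is at $v_j$, the leg $b_j$ is at $v_{j+1}$, and $Y^{j+1}=Y^j\triangle\{a_j,b_j\}$.
- **(C2)** $Y^j$ covers each node of $K-v_j$ once. One of $Y^j,Y^{j+k}$ covers $v_j$ twice, and the other does not cover it.
- **(C3)** For $s\in Z\setminus\{a_j,b_j\}$, the set $Y^j\triangle\{a_j,s\}$ is not a selection.

Fix $H\subseteq T$. A *conflict* at $v\notin H$ is a pair of selections that cover $v$ zero and two times respectively. Both must cover no node of $H$, and every other node once.

**Lemma 6.** *From a conflict, polynomially many membership tests find a forced cycle on some $K\subseteq T\setminus H$. Its selections cover no node of $H$, and cover each node outside $K\cup H$ once.*

*Proof.* Let $P,Q$ be a conflict at $v_0$, and put $Z=P\triangle Q$. Every node has zero or two legs in $Z$. We find either the cycle or a conflict with a smaller difference.

Choose $a_0\in Z$ at $v_0$, and let $b_0$ be its exchange partner, at a node $v_1$. Toggling $a_0,b_0$ in both selections gives a conflict at $v_1$ with the same difference $Z$. Let $a_1$ be the other leg of $Z$ at $v_1$, and continue until a node is repeated. Discard the steps before the first visit to that node. We may thus assume that $v_k=v_0$ with $k\ge2$, and that $P,Q$ is the conflict at the first visit.

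Let $U$ be the set of legs toggled an odd number of times. It contains $b_0$, and $P\triangle U$ belongs to a conflict at $v_0$. If $U\ne Z$, then $P\triangle U$ forms a conflict with $P$ or with $Q$. Its difference is $U$ or $Z\setminus U$, which is smaller than $Z$.

If $U=Z$, the sequences starting from $P$ and from $Q$ join up and satisfy (C1) and (C2). Suppose that (C3) fails for $Y^*=Y^j\triangle\{a_j,s\}$, where $s$ is at $v_l$. Then $Y^*$ forms a conflict with one of $Y^l,Y^{l+k}$. It differs from the other, because $\{a_j,s\}$ is not a union of pairs $\{a_h,b_h\}$. Since $Y^{l+k}=Y^l\triangle Z$, the difference of the new conflict is a proper subset of $Z$. □

The next lemma replaces the fact that an odd cycle can be entered at any vertex.

**Lemma 7.** *Suppose that there is a forced cycle on the whole node set $K$. Let $\mathcal N$ be an even delta-matroid on the legs and one further element $t$. Assume that its members avoiding $t$ are exactly the selections, and that some member contains $t$. Then there are $j$ and a leg $s$ at $v_j$ such that $Y^j\triangle\{s\}$ covers every node once and $Y^j\triangle\{s,t\}\in\mathcal N$.*

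*Proof.* Suppose not. Let $S_j$ be the set of legs $s$ with $Y^j\triangle\{s,t\}\in\mathcal N$. Exchange at $t$ shows that $S_j\ne\emptyset$. Our assumption gives $a_j\notin S_j$. By (C1), $b_j\in S_j$ implies $a_j\in S_{j+1}$.

Let $s\in S_j-b_j$. Exchange $a_j$ between $Y^j\triangle\{s,t\}$ and $Y^{j+1}$. The partner cannot be $s$, since $a_j\notin S_j$. Two cases remain.

- If the partner is $b_j$, then $s\in S_{j+1}$.
- If the partner is $t$, then $b_j\in S_j$ and $Y^j\triangle\{a_j,s\}$ is a selection. By (C3), $s\notin Z$.

So once $a_h$ or $b_h$ lies in some $S_j$, it stays in these sets until the subscript is congruent to $h$ modulo $k$. For $a_h$ this is a contradiction. For $b_h$ it puts $a_h$ in the next set, which again gives a contradiction.

Hence every $S_j$ avoids $Z$, and the second case never occurs. Any $s\in S_0$ therefore lies in all $S_j$. Now choose $j$ so that $Y^j$ does not cover the node of $s$. This pair $j,s$ satisfies the conclusion. □

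## 3 A primal-dual algorithm

### 3.1 Normal form and the dual problem

**Even valuations.** Move each $f_i$ to a private copy $V_i$ of $V$, and apply Lemma 4(a) with a new element $u_i$. For each $v\in V$, add a function that is zero on the sets consisting of all but one of the copies of $v$. Add a function that is zero on the subsets of $\{u_1,\dots,u_n\}$ whose size is congruent to $n-|V|$ modulo 2. All other values are $-\infty$.

Partitions of finite value correspond to the original ones and have the same value. Every function is now an even valuation, and every element is available to exactly two functions.

The added functions have parity oracles by enumeration and by dynamic programming over the laminar family. For $\tilde f_i$, restrict the family to $V_i+u_i$ and replace each member containing $u_i$ by its complement. This preserves laminarity and the relevant parities.

**Initial solution.** Choose a maximizer $X_i^0$ of each function. If an element lies in two of them, twist both functions at that element. This gives an equivalent problem in which the $X_i^0$ are disjoint. From now on $V$ and $f_1,\dots,f_n$ denote the new instance, and $m=|V|$.

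**Perturbation.** Let $0<\varepsilon<1/4$ be a small transcendental number. For each pair $(i,v)$, let $\varepsilon_{iv}$ be plus or minus a different positive power of $\varepsilon$, with the plus sign exactly when $v\in X_i^0$. Add $\sum_{v\in X}\varepsilon_{iv}$ to $f_i(X)$.

Each $X_i^0$ is still a maximizer, and an optimal perturbed partition is optimal for the integer values. In §3.3.4 we replace $\varepsilon$ by a rational number. Let $\Lambda$ be the free abelian group generated by $1$ and the $\varepsilon_{iv}$, and write $[\alpha]$ for the class of $\alpha$ in $\Lambda/2\Lambda$.

**Dual solutions.** Let $\mathcal L$ be a laminar family of nonempty subsets of $V$ containing all singletons. Its other members are *blossoms*. For each $i$ and $B\in\mathcal L$ we have a function $\varphi_{iB}:2^V\to\{0,1\}$, equal to $|X\cap B|$ plus a constant, modulo 2. The constants are zero for singletons. For all sets $X_1,\dots,X_n$, the numbers $c(B)=\sum_i\varphi_{iB}(X_i)$ must satisfy
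$$c(B)-1\equiv\sum_{v\in B}\big(c(\{v\})-1\big)\pmod 2.\tag{1}$$
Each $B\in\mathcal L$ has a real price $z_B$, with $z_B\ge0$ for blossoms. Put
$$L_i=f_i+\sum_{B\in\mathcal L}z_B\varphi_{iB},\qquad \mu_i=\max L_i,\qquad D=\sum_i\mu_i-\sum_{B\in\mathcal L}z_B.$$
In a partition of $V$, we have $c(B)=1$ for singletons, and $c(B)$ is odd for blossoms. Therefore
$$\sum_i f_i(X_i)\le D\quad\text{for every partition of }V.\tag{2}$$

### 3.2 Algorithm description

#### 3.2.1 Notation

Regard $\mathcal L$ as a forest, and let $\operatorname{ch}(C)$ be the set of children of $C$. Put $d(B)=\sum_{A\supseteq B}z_A$.

A *frontier* is a partition $F\subseteq\mathcal L$ of $V$. A member of $\mathcal L$ is *open* in $F$ if it properly contains a member of $F$. *Opening* a blossom $C\in F$ replaces it by its children. The *top frontier* $T$ consists of the maximal members of $\mathcal L$.

For index $i$, the *trace* of $X\subseteq V$ on $F$ is $\{B\in F\mid\varphi_{iB}(X)=1\}$. It determines $\varphi_{iB}(X)$ for open $B$. So a set $Y$ of legs on $F$ also determines $c_Y(B)$ for open $B$. Define
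$$g_i^F(S)=\max\Big\{f_i(X)+\sum_{B\text{ not open}}z_B\varphi_{iB}(X)\ \Big|\ X\text{ has trace }S\Big\}.$$
One oracle call evaluates $g_i^F$. Moreover, $g_i^F$ is an even valuation by Lemma 4(b): closing a blossom composes with a parity constraint and adds a linear term.

A maximizer of $L_i$ is *tight*, and so is its trace. A *tight selection* is a set $Y$ of legs for which every $Y_i$ is a tight trace. For every set $Y$ of legs on $F$,
$$\sum_i g_i^F(Y_i)\le\sum_i\mu_i-\sum_{B\text{ open}}z_Bc_Y(B),\tag{3}$$
with equality exactly when $Y$ is tight. On the top frontier, the tight traces are the maximizers of $g_i^T$, so §2.2 applies to them.

For a blossom $C$, call a set $X$ *$C$-free* for index $i$ if it is tight and $z_A\varphi_{iA}(X)=0$ for all $A\supseteq C$. Define the *interior*
$$\mathcal I_i(C)=\big\{\{B\in\operatorname{ch}(C)\mid\varphi_{iB}(X)=1\}\ \big|\ X\text{ is }C\text{-free}\big\}.$$

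The following invariants hold at the start of each iteration.

- **(I1)** $2z_B\in\Lambda$ for all $B\in\mathcal L$, and $z_B>0$ for blossoms.
- **(I2)** For each $B\in\mathcal L$, the class $\kappa_B=\sum_{A:\,v\in A\subsetneq B}[2z_A]$ does not depend on $v\in B$. Different blossoms have different classes.
- **(I3)** Each blossom $C$ stores a forced cycle on $\operatorname{ch}(C)$ for $\mathcal I_1(C),\dots,\mathcal I_n(C)$.
- **(I4)** The current selection $Y$ on $T$ is tight and covers each node at most once. The uncovered nodes are a *root* $r$ and a set $H$ of singletons of price zero.

A leg on $T$ is *on* if it belongs to $Y$, and *off* otherwise. The *slack* of two legs $(i,B),(i,B')$ is $\mu_i-g_i^T(Y_i\triangle\{B,B'\})$. The two legs are *neighbors* if their slack is zero.

Nodes receive labels $\lambda(B)\in\{+1,-1\}$, with $\lambda(B)=0$ if $B$ is unlabeled. For a leg $a$ at $B$, put $\sigma(a)=\lambda(B)$ if $a$ is off, and $\sigma(a)=-\lambda(B)$ if it is on. We call $a$ an *entry*, an *exit* or *neutral* when $\sigma(a)$ is $1$, $-1$ or $0$.

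#### 3.2.2 A rough description

Each stage grows an alternating tree from one root. It shrinks forced cycles and changes prices until it reaches a node of $H$. A blossom is expanded when its price falls to zero.

There are two departures from the algorithm for graphs. Step 5 below lowers the prices of some blossoms outside the tree, which keeps their interiors unchanged. Also, the algorithm never reconstructs a partition from the blossoms. It reads the partition from the coefficients of $D$.

#### 3.2.3 A full description

**Algorithm UNION**

**Step 1.** Let $\mathcal L$ consist of the singletons, put $z=0$, and let $Y$ be given by the sets $X_i^0$.

**Step 2: New stage.** If $Y$ covers every node, return the partition that assigns $v$ to $i$ when $\varepsilon_{iv}$ has coefficient 1 in $D$. Otherwise choose an uncovered node $r$, and let $H$ consist of the other uncovered nodes.

**Step 3: Search.** Erase all labels and label $r$ with $+1$. While there is an unscanned entry $a$, scan it by examining each neighbor $b$.

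- If $b$ is at a node of $H$, augment as in Lemma 9 and go to Step 2.
- If $b$ is an entry, obtain a conflict as in Lemma 9 and go to Step 4.
- If $b$ is neutral and not at $H$, label its node so that $b$ becomes an exit. Record $(a,b)$ as the *parent pair* of that node.

If all entries have been scanned, go to Step 5.

**Step 4: Shrinking.** Find a forced cycle on $K\subseteq T$ by Lemma 6, numbered so that $Y^0$ does not cover $v_0$. Add $N=\bigcup K$ to $\mathcal L$, with
$$z_N=0,\qquad\varphi_{iN}\equiv|Y_i^0\cap K|+\sum_{B\in K}\varphi_{iB}\pmod2.$$
Store the cycle, restricted to $K$. Let $Y$ be $Y^0$ without its legs at $K$, and make $N$ the root. Repeat the search, which by Lemma 10 proceeds to Step 5.

**Step 5: Extra labels.** While there is an unlabeled blossom in $T$ whose on leg has only exits as neighbors, label it $-1$.

**Step 6: Dual update.** Let $\theta$ be the minimum of the following numbers:

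- $\operatorname{slack}(a,b)/(\sigma(a)+\sigma(b))$, over pairs of legs of equal index with $\sigma(a)+\sigma(b)>0$;
- $z_B$, over blossoms with $\lambda(B)=-1$.

If $\theta=\infty$, report that no partition has finite value. Otherwise add $\theta\lambda(B)$ to $z_B$ for each $B\in T$.

**Step 7: Expansion.** If a blossom has price zero, delete it from $\mathcal L$ and extend $Y$ to its children by Lemma 11. Go to Step 3.

### 3.3 Validity and complexity

#### 3.3.1 The interior of a blossom

Put $\rho(B)=\kappa_B+[2d(B)]$. By (I2), this equals $\sum_{A\ni v}[2z_A]$ for every $v\in B$. Suppose that $X,X'\in\operatorname{dom}f_i$ have traces on some frontier that differ exactly in $s$ and $t$. Since $\varphi_{iA}(X)-\varphi_{iA}(X')\equiv|(X\triangle X')\cap A|$, we get
$$\big[2(L_i(X)-L_i(X'))\big]=\sum_{v\in X\triangle X'}\rho(\{v\})=\rho(s)+\rho(t).\tag{4}$$
In particular, $\rho(s)=\rho(t)$ if both sets are tight.

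**Lemma 8.** *Assume (I1) and (I2), except that blossoms other than $C$ may have price zero. Let $C\in F$ be a blossom, and suppose that $d(A)\le d(C)$ for all $A$ open in $F$. Let $F'$ arise by opening $C$. If $S$ is the trace on $F'$ of a $C$-free set and $I\in\mathcal I_i(C)$, then $(S\setminus\operatorname{ch}(C))\cup I$ is also the trace of a $C$-free set.*

*Proof.* Put $K=\operatorname{ch}(C)$, and let $S'$ be the trace of a $C$-free set with $S'\cap K=I$. We use induction on $|(S\triangle S')\cap K|$. Take $s$ in this set, and let $t$ be its exchange partner for $g_i^{F'}$.

If $t\in K$, the exchange changes $\varphi_{iB}$ for no open $B$. Both new traces therefore come from $C$-free sets, and induction applies.

Suppose that $t\notin K$. Let $\beta$ be the total price of the open sets containing both $s$ and $t$. The open sets containing $s$ but not $t$ all contain $C$. Over the two traces, their terms in $L_i$ increase by $2(d(C)-\beta)>0$.

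Since $S$ and $S'$ are tight, this gain must be offset by open sets containing $t$ but not $s$. Let $A$ be the smallest such set. Their terms decrease by at most $2(d(A)-\beta)\le2(d(C)-\beta)$. So equality holds, $d(A)=d(C)$, and $S\triangle\{s,t\}$ is tight. Now (4) gives $\rho(C)=\rho(s)=\rho(t)=\rho(A)$. Thus $\kappa_C=\kappa_A$, contrary to (I2). □

The hypothesis on $F$ always holds when only the ancestors of $C$ are open. The lemma then says that $\mathcal I_i(C)$ is the family of maximizers of $g_i^{F'}$ after the coordinates outside $\operatorname{ch}(C)$ are fixed as in any one $C$-free set. In particular, a nonempty interior is an even delta-matroid.

#### 3.3.2 Search and shrinking

**Lemma 9.** *Toggling the parent pairs on the path from $r$ to a node $B$ labeled in Step 3 gives a tight selection. It covers $B$ exactly $1-\lambda(B)$ times, no node of $H$, and all other nodes once. If the search meets a leg at $h\in H$, we obtain a tight selection covering every node outside $H-h$ once and no node of $H-h$. If it meets an entry, we obtain a conflict.*

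*Proof.* Once an entry has been scanned, all its neighbors are exits at nodes already labeled. It is therefore a neighbor of no leg in a later pair of the path. By Lemma 5(b), the toggled selection is tight. At each intermediate node one leg is switched on and one is switched off, which gives the stated covering numbers.

Suppose that the search stops at $(a,b)$. Append this pair to the path to the node of $a$. The leg $b$ is not an exit. It is not a previously scanned entry either, because its neighbor $a$ is not an exit. So $b$ is not on the path, and Lemma 5(b) applies again.

If $b$ is at $H$, this is the augmentation. If $b$ is an entry at $B$, the result covers $B$ exactly $1+\lambda(B)$ times. It forms a conflict with the selection given by the path to $B$. □

Step 4 preserves (1), because $\sum_i|Y_i^0\cap K|=|K|-1$. It does not change the $L_i$, and it preserves (I4).

**Lemma 10.** *Step 4 preserves (I2), and its repeated search finds neither a conflict nor an augmentation.*

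*Proof.* For $\xi\in\Lambda/2\Lambda$ and a leg $(i,B)$, let $\xi(i,B)\in\mathbf Z/2\mathbf Z$ be the sum of the coefficients of $\varepsilon_{iv}$ over $v\in B$. Call $\xi$ *$F$-even* if it vanishes on all legs of $F$.

A *relation* is a formal sum of differences $X-X'$, where the two sets in each difference are tight for the same index $i$. Such a difference contributes $f_i(X)-f_i(X')$ to a total $\chi$, and $\varphi_{iB}(X)-\varphi_{iB}(X')$ to a total $k_B$. Then
$$\chi+\sum_Bk_Bz_B=0,\qquad k_B\equiv\sum_{v\in B}k_{\{v\}}\pmod2.\tag{5}$$
The relation is *$F$-internal* if the two sets in each difference have the same trace on $F$. In that case $[\chi]$ is $F$-even, and $k_B=0$ whenever $B$ is open or belongs to $F$.

Call a frontier $F$ *good* if it has both of the following properties.

- (G1) Every $U\subseteq V$ that meets each member of $F$ evenly equals $\{v\mid k_{\{v\}}\text{ is odd}\}$ for some $F$-internal relation.
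- (G2) The class $\kappa_B$ is $F$-even for every $B$ that is not open.

The frontier of singletons is good.

*Claim A.* Let $F$ be good, and let $P,Q$ be tight selections on $F$. Suppose that $c_Q(y)-c_P(y)=2$ for one $y\in F$, and that $c_Q(B)=c_P(B)$ for every other $B$ that is open or belongs to $F$. Then $\kappa_y+[2z_y]$ has value 1 on exactly those legs of $F$ that lie in $P\triangle Q$.

To prove this, choose tight sets with traces $Q_i$ and $P_i$, and sum their differences. By (5), the set of $v$ with $k_{\{v\}}$ odd meets each member of $F$ evenly. By (G1), adding an $F$-internal relation makes every $k_B$ even. The resulting $[\chi]$ has value 1 exactly on $P\triangle Q$, and (5) gives
$$[\chi]=[2z_y]+\sum_B\frac{k_B}{2}[2z_B].$$
The sum runs over sets $B$ properly contained in members of $F$. If such a set has parent $A$, then $[2z_B]=\kappa_B+\kappa_A$, which is $F$-even by (G2). So is $\kappa_y$. This proves Claim A.

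*Claim B.* Let $F'$ arise from $F$ by opening $C$, and let $F'$ be good. Suppose that there are tight selections $Y^j$ on $F'$ satisfying (C1) and (C2) with $K=\operatorname{ch}(C)$. Then $F$ is good.

All the $Y^j$ induce the same traces on $F$. The difference between $Y^j$ and $Y^{j+1}$ thus gives an $F$-internal relation in which, among the members of $F'$, exactly $v_j$ and $v_{j+1}$ have $k_B$ odd. These relations and (G1) for $F'$ give (G1) for $F$.

Apply Claim A to $Y^0$ and $Y^k$. It shows that $\kappa_C=\kappa_{v_0}+[2z_{v_0}]$ has value 1 exactly on the legs in $Z$. These legs lie at children of $C$, and each index has an even number of them. So $\kappa_C$ is $F$-even. The other classes in (G2) are $F'$-even and hence $F$-even. This proves Claim B.

Now consider the state before shrinking. Starting from the singletons, close the blossoms in nonincreasing order of $d$. By (I1), children precede their parents. By (I3) and Lemma 8, each stored cycle extends to tight selections that agree outside its blossom. Claim B therefore shows that $T$ is good.

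By (4), the nodes of the new cycle have a common value of $\rho$. So $\kappa_N$ is well defined and equals this value. By Claim A, $\kappa_N$ is not $T$-even. It is therefore nonzero and differs from all old classes, which proves (I2). By Claim B, the new top frontier $T'$ is good.

In the repeated search, (4) shows that every node reached has $\rho=\rho(N)=\kappa_N$. A node of $H$ has $\rho=0$, so there is no augmentation. A conflict would imply, by Claim A, that $\kappa_N$ is not $T'$-even. This contradicts (G2). □

#### 3.3.3 Dual update and expansion

After Step 5, every neighbor of an entry is an exit. Hence $\theta>0$. The update lowers the slack of $a,b$ by $\theta(\sigma(a)+\sigma(b))$, so $Y$ stays tight by Lemma 5(a).

Since $Y$ covers every labeled node except the root, $D$ decreases by $\theta$. If $\theta=\infty$, then $D$ is unbounded below, and (2) justifies the answer in Step 6.

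Let $B\in T$ be a covered blossom. By (I3), each index has a tight trace avoiding $B$. By exchange, the on leg $a$ of $B$ has a neighbor. In fact,
$$a\text{ has a neighbor }b\text{ with }\sigma(a)+\sigma(b)=0.\tag{6}$$
If $\lambda(B)=1$, use the parent pair. If $\lambda(B)=-1$, use any neighbor. If $\lambda(B)=0$, Step 5 leaves a neighbor that is not an exit. It cannot be an entry, because $a$ is neutral.

All labeled nodes are connected to the root through neighboring legs, so they have the same $\rho$. By (4), a finite slack between two entries lies in $\Lambda$. Thus $2\theta\in\Lambda$ when $\theta$ is finite. The classes $\kappa_B$ do not change, and the labeled nodes still have a common $\rho$ after the update. A blossom in $T$ of price zero has $\kappa_B=\rho(B)$. So by (I2), at most one blossom reaches price zero.

Call a set or selection *persistent* if it is tight both before and after the update.

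**Lemma 11.** *After the update, (I3) holds for every blossom of positive price. Suppose that $B$ reaches price zero, and that a persistent selection $P$ on $T$ covers $B$ once. Then $P$ extends, with polynomially many oracle calls, to a tight selection that covers each child of $B$ once and is unchanged at the other nodes.*

*Proof.* Fix an index $i$ and a blossom $C$, and let $N\in T$ contain $C$. By (6), there is a persistent trace on $T$ that avoids $N$. If $N\notin Y_i$, take $Y_i$ itself. The update adds the same amount to all sets with a given trace on $T$. So every set with this trace that is tight before the update is persistent.

We choose such a set $X$ with $\varphi_{iA}(X)=0$ for all $A\supseteq C$, by descending from $N$ to $C$ at the old prices. At a blossom $A$ on the way, its cycle has a selection that does not cover the next child. Lemma 8 lets us insert the $i$th part of that selection without changing the trace outside $A$. If $A$ was just created in Step 4, the selections of its cycle provide this directly.

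Open only $C$ and its ancestors, and fix the trace outside $\operatorname{ch}(C)$ as in $X$. All completions of finite value have the same trace on $T$. So the family of tight completions is the same before and after the update. By Lemma 8, it equals $\mathcal I_i(C)$ whenever $z_C>0$. Thus old interiors are unchanged. For a newly created blossom, the interior consists of the completions among which its forced cycle was found. This proves the first assertion.

For the second, work at the old prices. Let $i$ be the index that covers $B$ in $P$. For every other index $l$, Lemma 8 shows that the tight completions of $P_l$ form $\mathcal I_l(B)$.

Some tight trace for $i$ avoids $B$, so exchange gives a tight trace $P_i\triangle\{B,u\}$. Open $B$, and fix the coordinates outside $\operatorname{ch}(B)+u$ as in $P_i$. By evenness, $\varphi_{iB}$ is now an affine function of the coordinate $u$. The tight completions therefore form an even delta-matroid on $\operatorname{ch}(B)+u$. Twist it at $u$ if necessary, so that containing $u$ means $\varphi_{iB}=1$. By Lemma 8, its members avoiding $u$ form $\mathcal I_i(B)$.

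Apply Lemma 7, with $t=u$, to the direct sum of this delta-matroid and the other interiors. It gives the extension as one of polynomially many explicit candidates. The extension induces $P$ on $T$, so it is persistent. □

All four invariants are therefore maintained.

#### 3.3.4 Complexity

**Lemma 12.** *At each dual update, every node that has been the root in the current stage lies in a node of $T$ labeled $+1$.*

*Proof.* For each such root, let $y\in T$ contain it. We maintain a *witness*: a tight selection $P$ that covers no node of $H+y$ and every other node once. When a node becomes the root, $Y$ is its witness.

Since $Y$ stays tight under a positive update, $Y_i$ maximizes $\sum_{B\in S}\lambda(B)$ among the tight traces $S$. Hence
$$\sum_{B\in T}\lambda(B)c_P(B)\le\sum_{B\in T}\lambda(B)-1.\tag{7}$$
For a witness, the left side is $\sum_B\lambda(B)-\lambda(y)$. So $\lambda(y)=1$, equality holds, and $P$ is persistent. Lemma 11 carries it through an expansion.

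Suppose that $N$ is shrunk. If $y\subseteq N$, use the new $Y$ as the witness. Otherwise $P$ covers $N$ an odd number of times, by (1). Since $\lambda(N)=1$ at the next update, (7) forces both $c_P(N)=1$ and $\lambda(y)=1$. □

**Proposition 13.** *A stage has $O(m^3)$ iterations.*

*Proof.* By Lemma 12, no blossom is expanded in the stage that creates it. A laminar family has fewer than $m$ blossoms, so the stage has $O(m)$ shrinkings and expansions.

Consider two consecutive iterations without shrinking, expansion or augmentation. Parent pairs remain neighbors. By induction along the old tree, the second search assigns all labels of the first.

Suppose that it assigns no more. Let $J$ and $J'$ be the sets labeled in Step 5 of the two iterations. The on leg of each blossom left unlabeled in the first iteration has a neutral neighbor, and they remain neighbors. Induction on the order of Step 5 gives $J'\subseteq J$.

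The first update made an entry $a$ a neighbor of a leg $b$ that was not an exit. If $a$ were at a node labeled by the search, the second search would have progressed further. So $a$ is the on leg of some $B\in J$. The leg $b$ is still not an exit, and hence $B\notin J'$.

Thus in each such iteration, either the search labels more nodes or $J$ shrinks. There are $O(m^2)$ iterations between consecutive shrinkings and expansions. □

There are at most $m$ stages. Each iteration uses polynomially many oracle calls and arithmetic operations.

Store every number by its coefficients in the basis $1,\varepsilon_{iv}$. These are half-integers. If $\Gamma$ bounds the nonconstant coefficients of the prices, an iteration raises this bound to at most $O(m)(\Gamma+1)$. So these coefficients have polynomial bit length. The same argument bounds the constant coefficients, with an additional $\log(W+1)$ bits.

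Every comparison, including the comparison of any two sets in an oracle query, therefore has the same outcome for all $0<\varepsilon\le2^{-q}$, where $q$ is polynomial in $n$ and $m$. We call the oracles with $\varepsilon=2^{-q}$, and analyze the identical run with a smaller transcendental value.

#### 3.3.5 Optimality

**Proposition 14.** *If $Y$ covers every node of $T$, then some partition of $V$ has value $D$.*

*Proof.* Let $D_0$ be the current value of $D$. We first run one more stage, for the proof only, to make every blossom accessible from a common root.

Add an element $x$ of price zero. For each $v\in V$, add a new index whose function is $0$ on $\emptyset$, is $-M$ on $\{x,v\}$, and is $-\infty$ elsewhere. Perturb it with new powers of $\varepsilon$, and let its constants in the existing $\varphi_{iB}$ be zero. For a large integer $M$, its only tight set is $\emptyset$. The invariants then hold with root $\{x\}$ and $H=\emptyset$.

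This stage cannot augment, so it ends with $\theta=\infty$. Perform one last update with $\theta=1$. By §3.3.3, the invariants hold afterwards. By Lemma 12, each update raises $d(\{x\})$ by as much as it lowers $D$. Hence
$$D+d(\{x\})=D_0.\tag{8}$$

Every blossom $B\in T$ is now labeled $+1$. It cannot have label $-1$, because $\theta$ was infinite, so it suffices to show that it is labeled. Let $N\in T$ contain $x$. Then $\lambda(N)=1$, and we may assume $B\ne N$. For $v\in B$, the new index associated with $v$ has exactly two traces of finite value, and they differ in $N$ and $B$.

- If its leg at $N$ is off, that leg is an entry. Since $\theta=\infty$, its leg at $B$ is an exit.
- If its leg at $N$ is on, that leg belongs to the parent pair of $N$. The other leg of this pair must be at $B$.

In both cases $B$ is labeled.

For a frontier $F$ and $y\in F$, a *$y$-selection* is a tight selection $P$ on $F$ such that, for every $B$ that is open or belongs to $F$,
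$$c_P(B)=0\ \text{ if }B\supseteq y,\qquad c_P(B)=1\ \text{ otherwise}.$$
Open the blossoms in nondecreasing order of $d$. We claim that at every frontier $F$ so obtained, a $y$-selection exists for each $y\in F$ lying in a node labeled $+1$. For $T$ this is Lemma 9; the selections given there are persistent by (7).

Suppose that $C$ is opened next, giving $F'$. By induction there is a $C$-selection on $F$, and it comes from $C$-free sets. By Lemma 8, any selection for the interiors $\mathcal I_i(C)$ can be inserted into it. The stored cycle thus gives a $y$-selection for each child $y$ of $C$.

Now let $y\in F-C$ lie in a node labeled $+1$. Let $E$ be the set of legs at children of $C$, and let $t$ be a new element. For $U\subseteq E+t$, define $G(U)$ as the maximum of $\sum_i g_i^{F'}(P_i)$ over sets $P$ of legs satisfying the following conditions:

- $P\cap E=U\cap E$;
- each node of $F\setminus\{C,y\}$ is covered once;
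- $y$ is covered once if $t\notin U$, and is not covered if $t\in U$.

The last two conditions are "exactly one" constraints. So $G$ is an even valuation by Lemma 4(b).

Suppose that $t\notin U$. By (1), each open set not containing $C$ is covered an odd number of times. With "open" referring to $F'$, (3) gives
$$G(U)\le\gamma_0:=\sum_i\mu_i-\sum_{B\text{ open},\ B\not\supseteq C}z_B.$$
Equality forces every $P_i$ to come from a $C$-free set. Conversely, the insertions above attain equality. So the maximizers of $G$ among sets avoiding $t$ are exactly the selections for the interiors of $C$.

Let $\gamma$ be the maximum of $G$ among sets containing $t$. Refining the $y$-selection on $F$ to $F'$ gives
$$\gamma\ge\gamma_1:=\sum_i\mu_i-\sum_{B\text{ open},\ B\not\supseteq y}z_B.$$
Add the weight $\gamma_0-\gamma$ to $t$, and apply Lemma 7 to the maximizers of the resulting even valuation. We obtain a set $P$ of legs of value $\gamma$ that covers every node of $F'-y$ once and does not cover $y$.

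By (1), $P$ covers each open set not containing $y$ an odd number of times. So (3) gives $\gamma\le\gamma_1$. Equality holds and all blossom prices are positive, so $P$ is a $y$-selection. This proves the claim.

At the frontier of singletons, take $y=\{x\}$. We obtain disjoint sets that cover $V$ and avoid $x$, so every new index receives $\emptyset$. They form a partition for the original indices. By (8), its value is $\sum_i\mu_i-\sum_{B\not\ni x}z_B=D+d(\{x\})=D_0$. □

*Proof of Theorem 1.* By (2), the partition in Proposition 14 is optimal. The coefficient of $\varepsilon_{iv}$ in its value is 1 if it assigns $v$ to $i$, and 0 otherwise. So Step 2 returns this partition. The infeasible case was treated in §3.3.3, and the complexity in §3.3.4. □

### 3.4 Remarks

The parity oracles in Theorem 1 cannot be replaced by evaluation oracles, by the lower bound for matroid parity [8, 13]. The proof uses simultaneous exchange throughout, and it does not cover delta-matroids without that property. We have not tried to optimize the polynomial running time.

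## 4 Matching problems and applications

*Proof of Theorem 2.* We simulate a parity oracle by the usual matching gadget for parity constraints. We may assume that $\mathcal A$ contains $V$ and all singletons. Construct a graph as follows.

- For each $A\in\mathcal A$, create an edge $e_A=A'A''$ on two new vertices.
- Join each $v\in V$ to $\{v\}'$.
- For each non-singleton $A$, form a clique on $A'$ and the vertices $C''$ of its children $C$. Add one vertex to the clique if this is needed to make its size even.

Use two versions of the graph, one with $V''$ and one without it. By induction from the singletons, after $S\subseteq V$ is deleted, the first version has a perfect matching exactly when $|S|$ is odd. The second has one exactly when $|S|$ is even. Every such matching contains $e_A$ exactly when $|S\cap A|$ is odd.

If $p_A(1)=-\infty$, delete $e_A$. If $p_A(0)=-\infty$, delete the other edges at $A'$. If both values are finite, give $e_A$ the weight $p_A(1)-p_A(0)$. All remaining weights are zero. The two matching problems for $f$ then maximize $f+p$ up to a common constant. Theorem 1 now gives the reduction for the weighted partition problem.

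The matching problem for $f_1\vee\dots\vee f_n$ is itself a weighted partition problem on $V(G)$. For each edge $uv$, add the function that is $0$ on $\emptyset$, is $w(uv)$ on $\{u,v\}$, and is $-\infty$ elsewhere. These functions have trivial parity oracles. Clear denominators and apply Theorem 1. □

*Proof of Corollary 3.* For type 1, the parity oracle scans the list. For the other types, it suffices to solve the matching problem.

For type 2, Iwata and Kobayashi [7] find a maximum-weight parity base of a linear matroid with polynomially many field operations. Take the direct sum of the given matroid with a partition matroid that has one part of rank one for each vertex $u$ of $G$. This part contains one element for each edge at $u$, and a further element $\hat u$ if $u\in V$. An empty part means that the instance is infeasible.

The direct sum is represented over the same field. Pair the two elements of each edge, and pair each $v\in V$ with $\hat v$. The parity bases correspond to a base $S$ together with a perfect matching of $G-S$, and the weights transfer to the pairs.

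For type 3, take disjoint copies of the mixed graph and of $G$. Join the two copies of each $v\in V$ by an undirected edge of weight zero. A matching forest covering all vertices corresponds to a matching forest with some root set $S$, together with a perfect matching of $G-S$. Giles' algorithm [6] finds the best one after a large bonus is added for each covered vertex.

For the last assertion, let the $f_i$ be the weighted base functions of the summands. For each pair $P$, add the zero function on $\{\emptyset,P\}$. The partitions of finite value correspond exactly to the parity bases of the direct sum. □
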